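# On the Parallel I/O Cost of Pivoting: Tight Critical-Path Bounds for Classical Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** I/O lower bounds for LU factorization treat the computation graph as known in advance, but a pivoted factorization discovers its graph as it runs. We determine what this costs in words moved along the critical path. We consider classical elimination whose control depends on the data only through comparisons, with recomputation and any order of summation allowed. For an $N\times N$ matrix on $P\le N$ processors with ample memory, the optimal cost is $\Theta(N^2/P^{2/3})$ for partial pivoting, $\Theta(N^2/P^{3/5})$ for Cholesky factorization with diagonal pivoting, and $\Theta(N^2/P^{1/2})$ for complete pivoting. The exponent $3/5$ comes from a new lower bound and a matching algorithm. We also give tight bounds for limited memory, and for pivots that an oracle announces $v$ at a time.

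## 1 Introduction

Extra memory reduces the communication of dense factorizations. With room for $c\le P^{1/3}$ copies of the matrix, 2.5D algorithms move about $N^2/\sqrt{cP}$ words per processor instead of $N^2/\sqrt P$ [8]. Kwasniewski et al. [1, 2] use a parallel pebble game to prove a lower bound with leading term $\frac23N^3/(P\sqrt M)$ for LU, where $M$ is the local memory size. Their algorithm, COnfLUX, selects $v$ pivot rows at a time and masks them instead of swapping them.

That lower bound concerns elimination without pivoting. Once masking has removed the swaps, a pivoted run has the same computation graph (cDAG) up to relabeling. The remaining difference is that the schedule does not know which row and column it will need next. We ask whether *this uncertainty alone* forces additional communication.

It does when both rows and columns are chosen adaptively. In the model of Section 2, each pivoting rule has its own limit on useful replication:

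| Pivoting rule | Optimal critical-path cost | Replication helps up to |
|---|---|---|
| Partial | $\Theta\big(N^3/(P\sqrt M)+N^2/P^{2/3}\big)$ | $c=\Theta(P^{1/3})$ |
| Diagonal | $\Theta\big(N^3/(P\sqrt M)+N^2/P^{3/5}\big)$ | $c=\Theta(P^{1/5})$ |
| Complete | $\Theta\big(N^2/P^{1/2}\big)$ | $c=\Theta(1)$ |

To our knowledge, the best previous bounds for the last two rules with ample memory were $\Omega(N^2/P^{2/3})$ and $O(N^2/P^{1/2})$.

Our contributions are:

- A lower bound method for cDAGs that are revealed during execution (Section 3).
- Lower bounds for classical, comparison-based diagonal, rook and complete pivoting that hold with unlimited memory (Section 4).
- A deterministic algorithm that performs exact diagonal pivoting with polynomially less communication than 2D algorithms, given enough memory (Section 5).
- A tight tradeoff between communication and the number of pivots known in advance (Section 6).

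## 2 Background

### 2.1 Machine Model

There are $P$ processors, each with a private memory of $M$ words. The input starts in a fixed layout with $N^2/P$ entries per processor. In one **round**, every processor may send one word and receive one word. Local work is free, and the cost $W$ is the number of rounds.

By König's edge-coloring theorem, an exchange in which each processor sends and receives at most $h$ words takes $h$ rounds. Thus $W$ is the bandwidth cost along the critical path, as in the BSP model with free synchronization. It differs from the volume per processor studied in [1], as we explain in Section 6.

**Standing assumptions.** $N$ and $v\le N$ are powers of two, $P$ is a power of four, $P_0\le P\le N$, and $M\ge C_0N^2/P$. Here $P_0$ and $C_0$ are sufficiently large absolute constants. Arithmetic is exact.

### 2.2 Input Programs

Step $t$ of the elimination uses the pivot in row $\pi_t$ and column $\sigma_t$. Rows and columns keep their original numbers, and are *active* until they are used.

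Term $0$ of entry $(i,j)$ is $a_{ij}$. If row $i$ and column $j$ are active after step $k$, term $k$ is $-l_{ik}u_{kj}$. Let $S_{ij}(J)$ be the sum of the terms indexed by $J$. We call it **anchored** if $0\in J$.

A *classical* schedule plays the parallel pebble game on these values. Between rounds, a processor may apply the following moves to the values it holds:

1. **Multiply:** from $l_{ik}$ and $u_{kj}$, obtain $S_{ij}(\{k\})$.
2. **Add:** from $S_{ij}(J)$ and $S_{ij}(J')$ with $J\cap J'=\emptyset$, obtain $S_{ij}(J\cup J')$.
3. **Finish:** once pivot $t$ is fixed, obtain $l_{it}$ from $S_{i\sigma_t}(\{0,\dots,t-1\})$, or $u_{tj}$ from $S_{\pi_tj}(\{0,\dots,t-1\})$.
4. **Discard** any value.

The goal is to pebble all entries of $L$ and $U$. Any value may be recomputed. The lower bounds do not charge for delivering the divisor in move 3, but our algorithms do deliver it. Pivots are fixed in one of two ways.

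**Announced pivots.** An oracle announces the pivots in batches of $v$. The first batch is given at the start. Each later batch is given when all entries of $L$ and $U$ for the previous one have been pebbled. The schedule depends only on the announcements.

**Comparison-based pivots.** The algorithm may compare the magnitudes of any two pebbled values, free of charge. Its moves depend on the data only through these comparisons. It fixes the pivots in order and irrevocably, according to one of the following rules for the current Schur complement:

- *Partial:* a largest entry of column $t$.
- *Diagonal:* a largest diagonal entry.
- *Rook:* an entry that is largest in both its row and its column.
- *Complete:* a largest entry overall.

Diagonal pivoting must work on all positive definite matrices, where it gives the root-free pivoted Cholesky factorization. The other rules must work on all nonsingular matrices. The model excludes Strassen-like arithmetic, sketches, and speculative elimination with pivots that are later revoked.

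### 2.3 I/O Complexity and Pebble Games

In the lower bounds we number the columns so that $\sigma=\pi$. We identify $S_{ij}(J)$ with $S_{ji}(J)$, and call $\{i,j\}$ its **cell**. For $i$ active after step $k$, we identify $l_{ik}$ and $u_{ki}$ as one **factor entry** $f_{ik}$, whose cell is $\{i,\pi_k\}$. These identifications can only help a schedule, so the bounds also cover algorithms that exploit symmetry. We use three tools.

**Charging.** Distinct factor entries have distinct cells, and a local move can produce an anchored sum only from another one in the same cell. Suppose a processor holds a factor entry during some interval. Then either it receives a word of that cell in the interval, or it starts the interval with that entry or with an anchored sum of that cell.

**Derivations.** Trace a pebble on $S_{ij}(J)$ back through additions and transfers. The resulting tree has one multiplication leaf $(i,j,k)$ for each $k\in J\setminus\{0\}$. A leaf is **local** if its path to the root contains no transfer. Otherwise, in the first transfer on the path, the processor that multiplied sends a sum of cell $\{i,j\}$. The derivation of a factor entry is that of the sum from which it is first finished.

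**Counting.** By the Loomis–Whitney inequality [17], a set of triples whose three planar projections have sizes $x,y,z$ has at most $\sqrt{xyz}$ elements. For a set $F$ of factor entries and a set $Z$ of ordered pairs, this gives

$$\big|\{(i,j,k): f_{ik},f_{jk}\in F,\ (i,j)\in Z\}\big|\le |F|\sqrt{|Z|}.\tag{1}$$

The following bound is standard [1, 5–7]. We check it for our game.

**Lemma 1.** *For every pivot order, every classical schedule has $W=\Omega\big(N^3/(P\sqrt M)+N^2/P^{2/3}\big)$.*

*Proof.* The derivations of the factor entries have $\binom N3$ multiplication leaves in total. By charging, a processor holds at most $D=W+N^2/P$ distinct factor entries. Each leaf that it computes lies in a cell for which it sends a sum or finishes an entry. There are at most $2D$ such cells, so (1) gives $\binom N3\le PD\sqrt{4D}$. Hence $W=\Omega(N^2/P^{2/3})$.

Now cut the run into intervals of $M$ rounds. In one interval, a processor holds at most $2M$ factor entries. Its leaves lie in at most $4M$ cells: those for which it sends a sum, finishes an entry, or keeps a sum at the end. Thus $\binom N3\le (W/M+1)\,P\cdot2M\sqrt{8M}$, that is, $W+M=\Omega(N^3/(P\sqrt M))$. If $M\le N^2/P^{2/3}$, then $M=O(W)$ and the claim follows. Otherwise the first bound dominates. ∎

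**Limitations of existing methods.** Lemma 1 is tight when the pivot order is known, as Section 5 confirms. No argument about a single cDAG, including $X$-partitioning, can therefore improve its order. We need to compare runs with different pivot orders.

## 3 General I/O Lower Bounds

Consider a family of schedules, one for each permutation $\pi$, with pivots $(\pi_t,\pi_t)$. Each schedule is cut into consecutive **stages** $1,\dots,N/v$, and step $t$ belongs to stage $B(t)=\lceil t/v\rceil$. Probabilities refer to a uniformly random $\pi$. The family is **causal with batch size $v$** if:

- **(C1)** The part of the schedule before stage $B$ is determined by $\pi_1,\dots,\pi_{Bv}$.
- **(C2)** No $f_{it}$ is pebbled before stage $B(t)$.
- **(C3)** For each $t\le N/2$, with probability at least $7/8$, at least $N/16$ entries $f_{it}$ are first pebbled in stage $B(t)$.

Every algorithm for announced pivots gives a causal family, with stages that start at the announcements. Section 4 treats comparison-based algorithms. The main lemma is the following.

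**Lemma 2.** *Let $v\le P^{1/3}$. For any memory size, every causal family with batch size $v$ has*
$$\mathbb E\,W=\Omega\!\left(\frac{N^2}{P^{3/5}v^{1/5}}\right).$$

**Intuition.** *A pivot column needs the updates of the last $b$ steps. A schedule that applies them before it knows the column must apply them to most columns, which costs $(N^2b/P)^{2/3}$ rounds every $b$ steps. A schedule that waits must apply them on demand, which costs $\sqrt{Nb/(Pv)}$ rounds per step. The two costs meet at $b\approx N(v^3/P)^{1/5}$.*

To prove the lemma, we first isolate a short part of the run.

### 3.1 Windows and access sizes

Let $b$ be a power of two, put $m=N/(8b)$, and let $w$ be a number such that

$$v\le b\le N/8,\qquad w\ge N,\qquad mw\ge N^2/P.\tag{2}$$

Assume, for a contradiction, that

$$\mathbb E\,W\le mw/16.\tag{3}$$

Split the first $3mb$ steps into $m$ groups of $3b$ consecutive steps. The stages of a group form a **window**. By (3), some window has at most $w/16$ rounds in expectation. Fix it, let its steps be $t_0+1,\dots,t_0+3b$, and put

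$$K=\{t_0+b+1,\dots,t_0+2b\},\qquad T=\{t_0+2b+1,\dots,t_0+3b\}.$$

At least $N/2$ indices are active throughout the window.

Let $G$ be the event that at most $mw$ rounds precede the window and at most $w$ rounds lie in it. Markov's inequality gives $\Pr(G)\ge7/8$.

The **span** is the longest initial part of the window with at most $w$ rounds. If more than $mw$ rounds precede the window, we define the span to be empty. On $G$, the span is the whole window. Let $F_p$ be the set of entries $f_{ik}$ with $k\in K$ that processor $p$ holds during the span, and put $g_p=|F_p|$.

**Lemma 3.** *For every processor $p$, $\ \mathbb E\,g_p^2\le5w^2$.*

*Proof.* Condition on $\pi_1,\dots,\pi_{t_0+b}$. By (C1), this fixes everything before the window. We may assume that at most $mw$ rounds precede it, since otherwise $g_p=0$. Let $H$ be the set of cells for which $p$ holds an anchored sum when the window starts. Then $|H|\le N^2/P+mw\le2mw$.

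Let $d(j)\le N$ be the number of cells in $H$ that contain $j$. By (C2), no member of $F_p$ exists before the window. Charging gives
$$g_p\le w+X,\qquad X=\sum_{k\in K}d(\pi_k).$$
The $\pi_k$ are drawn without replacement from at least $N/2$ indices, so
$$\mathbb EX\le b\cdot\frac{2|H|}{N/2}\le w.$$
Such draws have nonpositive covariances. Hence $\operatorname{Var}X\le\sum_k\mathbb E\,d(\pi_k)^2\le N\,\mathbb EX\le w^2$, and $\mathbb E(w+X)^2\le4w^2+w^2$. ∎

**Intuition.** *A processor may have stored a great deal of data, but only an $O(b/N)$ fraction of it concerns the next $b$ pivots. Uncertainty takes over the role that the memory size plays in Lemma 1.*

### 3.2 Finding the I/O Lower Bound

*Proof of Lemma 2.* Assume (2) and (3). We choose $b$ and $w$ at the end.

For $t\in T$, let $\ell_t$ be the number of rounds in stages $B(t)-1$ and $B(t)$. On $G$ we have $\sum_{t\in T}\ell_t\le2vw$, so at most $b/4$ steps have $\ell_t>8vw/b$. Call $t$ *good* if $G$ holds, $\ell_t\le8vw/b$, and the event in (C3) holds for $t$. The expected number of good steps is at least $b(1-\frac18-\frac14-\frac18)=b/2$.

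For each good $t$, select exactly $N/16$ entries $f_{it}$ that are first pebbled in stage $B(t)$. In their derivations, mark the leaves $(i,\pi_t,k)$ with $k\in K$. The expected number of marked leaves is at least $Nb^2/32$.

By (C2), every marked leaf is computed in the span. If $p$ computes it, both operands therefore lie in $F_p$. Call a marked nonlocal leaf *early* if its first transfer precedes stage $B(t)-1$, and *late* otherwise. We bound the three kinds separately.

**Case I: local leaves.** Let $Z_p$ contain the pairs $(i,\pi_t)$ of the selected entries that $p$ is the first to finish, with ties broken as in the choice of derivations. Then $\sum_p|Z_p|\le Nb/16$. By (1) and Cauchy–Schwarz, the number of local leaves is at most
$$\sum_pg_p\sqrt{|Z_p|}\le\Big(\sum_pg_p^2\Big)^{1/2}\frac{\sqrt{Nb}}4.$$
By Lemma 3, its expectation is at most $w\sqrt{PNb}$.

**Case II: late leaves.** Fix $p$ and a good $t$. A late leaf $(i,\pi_t,k)$ computed by $p$ requires $p$ to send a sum of cell $\{i,\pi_t\}$ in stage $B(t)-1$ or $B(t)$. This leaves at most $8vw/b$ choices of $i$. The leaf also requires $f_{\pi_tk}\in F_p$, which holds for at most $g_p$ pairs $(t,k)$. The expected number of late leaves is thus at most
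$$\frac{8vw}b\sum_p\mathbb E\,g_p\le\frac{18Pvw^2}b.$$

**Case III: early leaves.** Fix $t\in T$, and consider the part of the span before stage $B(t)-1$. Let $E_t$ be the set of triples $(i,j,k)$ with $k\in K$ such that, in this part, some processor holds $f_{ik}$ and $f_{jk}$ and sends a sum of cell $\{i,j\}$. Each processor sends at most $w$ words, so (1) gives $|E_t|\le\sum_pg_p\sqrt{2w}$.

By (C1), the set $E_t$ is determined by the first $(B(t)-1)v$ pivots. Given these, $\pi_t$ is uniform on at least $N/2$ indices. Every early leaf of step $t$ is a member of $E_t$ with $j=\pi_t$. The expected number of early leaves is therefore at most
$$\sum_{t\in T}\frac2N\,\mathbb E|E_t|\le\frac{7bPw^{3/2}}N.$$

Adding the three cases and dividing by $Nb^2$, we obtain

$$\frac1{32}\le\sqrt{\frac{Pw^2}{Nb^3}}+18\,\frac{Pvw^2}{Nb^3}+7\,\frac{Pw^{3/2}}{N^2b}.\tag{4}$$

Let $b$ be the largest power of two not exceeding $\frac N8(v^3/P)^{1/5}$, and let
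$$w=\frac1{100}\min\left\{\Big(\frac{Nb^3}{Pv}\Big)^{1/2},\ \Big(\frac{N^2b}P\Big)^{2/3}\right\}.$$
Both terms in the minimum are $\Theta(N^2v^{2/5}P^{-4/5})$, so $mw=\Theta(N^2P^{-3/5}v^{-1/5})$.

Since $N\ge P$ and $1\le v\le P^{1/3}$, we have $b=\Omega(P^{4/5})$, $w=\Omega(NP^{1/5})$ and $mw=\Omega(N^2/P^{2/3})$. Hence (2) holds for $P\ge P_0$. The right side of (4) is at most $0.01+0.0018+0.007<1/32$. So (3) is false, and $\mathbb E\,W>mw/16$. ∎

### 3.3 Schedules that form every Schur complement

Complete pivoting will impose one more condition:

- **(C4)** For $1\le t\le N/2$ and all $i\ne j$ active after step $t$, the sum $S_{ij}(\{0,\dots,t\})$ is pebbled by the end of stage $t+1$.

**Lemma 4.** *For any memory size, every causal family with batch size $1$ that satisfies (C4) has $\mathbb E\,W=\Omega(N^2/\sqrt P)$.*

*Proof.* Take $w=N^2/P$ and $b=128N/\sqrt P$. Then (2) holds. Assume (3), and let $t=\max K$.

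On $G$, select $N^2/16$ pairs $i<j$ that are active after step $t$. For each, take the derivation of the first pebble on $S_{ij}(\{0,\dots,t\})$ and mark the leaves with $k\in K$. This marks $N^2b/16$ leaves. By (C2) and (C4), their paths to the roots lie in the span.

As in Case I, at most $(\sum_pg_p^2)^{1/2}N/4$ of these leaves are local. By (1), at most $\sum_pg_p\sqrt{2w}$ are not. Taking expectations,
$$\frac{7N^3}{\sqrt P}=\frac78\cdot\frac{N^2b}{16}\le wN\sqrt P+4Pw^{3/2}=\frac{5N^3}{\sqrt P},$$
which is false. Hence $\mathbb E\,W>mw/16=\Omega(N^2/\sqrt P)$. ∎

## 4 Bounds of Pivoted Factorizations

An algorithm that inspects the matrix might predict its pivots. We now construct matrices on which comparisons cannot do so.

Let $\xi_i$ be the reciprocal of the $i$-th prime, so that $\xi_i\xi_j$ determines the cell $\{i,j\}$. For a permutation $\pi$, define
$$A_\pi=\sum_{k=1}^N\varepsilon^ky_ky_k^{\mathsf T},\qquad
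y_k(i)=\begin{cases}0,&i\in\{\pi_1,\dots,\pi_{k-1}\},\\1,&i=\pi_k,\\\xi_i,&\text{otherwise.}\end{cases}$$
The vectors $y_k$ are independent, so $A_\pi$ is positive definite for $\varepsilon>0$. Eliminating $\pi_1,\dots,\pi_t$ leaves the Schur complement $\sum_{k>t}\varepsilon^ky_ky_k^{\mathsf T}$. The factor entries are $l_{ik}=\xi_i$ and $u_{kj}=\varepsilon^k\xi_j$.

Up to sign, every value in the game is a polynomial in $\varepsilon$ of degree at most $N$, with nonnegative coefficients from a finite set. Enlarge this set by its translates by $2$, $3$ and $4$. Fix $\varepsilon$ so small that all such polynomials compare lexicographically, starting from the lowest degree.

At step $t$, every active column then has its unique largest entry in row $\pi_t$, and every active row has it in column $\pi_t$. Diagonal, rook and complete pivoting must all choose $(\pi_t,\pi_t)$.

**Lemma 5.** *The runs on the matrices $A_\pi$ of a classical comparison-based algorithm for diagonal, rook or complete pivoting form a causal family with batch size $1$. For complete pivoting, the family also satisfies (C4).*

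*Proof.* For $t<N$, end stage $t$ with the move that first pebbles $f_{\pi_{t+1}t}$. This entry is an operand of term $t$ in every cell containing $\pi_{t+1}$ that is finished at step $t+1$. So the stages occur in order, and (C2) holds.

*Claim: until stage $t$ ends, the outcome of each comparison is determined by $\pi_1,\dots,\pi_t$ and the names of the two values.*

Until then, all terms and factor entries have step index at most $t$. Call the coefficients of degree at most $t$ *low*. They are determined by $\pi_1,\dots,\pi_t$. Call a value *live* if it is an anchored sum of a cell $\{i,j\}$ with $i$ and $j$ active after step $t$, where $i=j$ is allowed.

A value that is not live has only low coefficients. A live value has low coefficients in $\{0,\xi_i\xi_j\}$ and a positive coefficient of degree $t+1$. Its part above degree $t$ is shared by all live values of its cell. If two values differ in their low coefficients, these decide the comparison. Otherwise, there are three cases:

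1. Neither value is live, or both are live in the same cell. The magnitudes are equal.
2. Exactly one value is live. That one is larger.
3. Both are live, in different cells $\{i,j\}$ and $\{i',j'\}$. Since $\xi_i\xi_j\ne\xi_{i'}\xi_{j'}$, all low coefficients vanish. Both sums therefore contain term $t$, so $f_{it},f_{jt},f_{i't},f_{j't}$ have been pebbled. Stage $t$ has not ended, so none of these indices is $\pi_{t+1}$. The coefficients of degree $t+1$ are thus $\xi_i\xi_j$ and $\xi_{i'}\xi_{j'}$, and they decide the comparison.

This proves the claim. Consequently, two runs with the same $\pi_1,\dots,\pi_t$ make identical moves until one of them ends stage $t$. If they also share $\pi_{t+1}$, they end it together. This is (C1).

For (C3), fix $\pi_1,\dots,\pi_t$ and cut all runs with this prefix at the end of stage $t$. They are all initial parts of the longest one. List the indices $i$ in the order in which that run first pebbles $f_{it}$. If stage $t$ pebbles fewer than $N/16$ such entries, then $\pi_{t+1}$ is among the first $N/16$ indices of the list. This has probability at most $(N/16)/(N/2)=1/8$.

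For (C4), note that pivot $t+1$ is fixed before stage $t+1$ ends. Suppose it is fixed while $S_{ij}(\{0,\dots,t\})$ has never been pebbled, for some $i\ne j$ active after step $t$. Add $\gamma\varepsilon^{t+1}$ to $a_{ij}$ and $a_{ji}$. The determinant is a nonzero polynomial of degree at most two in $\gamma$, so some $\gamma\in\{2,3,4\}$ leaves the matrix nonsingular.

The first $t$ pivots and their factor entries are unchanged. The only pebbled values that change are anchored sums of cell $\{i,j\}$, and they change only in degree $t+1$. Each of them has a nonzero low coefficient, so none falls under case 3. All comparisons therefore have the same outcomes as before, and the algorithm again fixes $(\pi_{t+1},\pi_{t+1})$. That entry of the Schur complement has leading coefficient $1$, while entry $(i,j)$ has leading coefficient above $2$. This violates complete pivoting. ∎

## 5 A Matching Algorithm

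We now follow the intuition behind Lemma 2. The algorithm defers updates for $b$ steps, and brings individual rows and columns up to date on demand.

### 5.1 Communication routines

In a **multicast of load $h$**, each processor is the source of at most $h$ words and requests at most $h$ words. Many processors may request the same word. In a **reduction of load $h$**, each processor contributes at most $h$ summands and is the destination of at most $h$ totals. All our patterns are determined by indices that every processor knows. The next lemma is the usual simulation of concurrent reads by sorting.

**Lemma 6.** *A multicast or reduction of load $h$ takes $O(h+\log P)$ rounds and $O(h)$ words of memory.*

*Proof.* Sort the requests by word, and assign consecutive groups of $h$ requests to the processors, which act as helpers. In $h$ rounds, send each word to the first helper that has a request for it.

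Each helper now lacks at most the word of its first request. The helpers that lack a given word form a consecutive run, directly after a helper that has it. These runs are disjoint, so doubling supplies all of them in $1+\log_2P$ rounds. The helpers then deliver the words in $h$ rounds.

For a reduction, run this schedule backwards and add wherever routes merge. ∎

### 5.2 Data layout

Let $c\le P^{1/3}$ be a power of four, and put
$$q=\sqrt{P/c},\qquad s=N/q,\qquad b=cs,\qquad\rho=\max\{1,c^2/q\},\qquad h=\rho s/c.$$
All of these are powers of two. From $c\le q$ and $N\ge P=q^2c$, we get $\rho\le c$, $b\le N$ and $h\ge\rho q$. It follows that

$$\rho N/P\le h\le s,\qquad\rho^2+\rho\log P=O(h),\qquad \frac bh=\frac{c^2}\rho\ge\rho,\qquad\rho\cdot\frac Nh\cdot\frac bh=\frac{qc^3}\rho\le P.\tag{5}$$

An **epoch** consists of $b$ steps, processed in groups of $\rho$. The completed steps of the current epoch are *pending*. Inactive rows and columns are masked, as in [1]. We store two kinds of data.

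**Home copies.** Let $\tilde A$ be the Schur complement at the start of the epoch. The homes of $\tilde a_{ij}$, $l_{ik}$ and $u_{kj}$ are processors $i+j$, $i+k$ and $k+j$ modulo $P$. Every row and every column thus has at most $N/P$ entries on each processor, whichever pivots occur.

**Tiles.** The epoch's $N\times b$ panel of $L$ is cut into $h\times h$ tiles. Rows are grouped consecutively, and steps are grouped by their residue modulo $b/h$. By (5), we can form $\rho$ disjoint *teams* of processors, each of which stores the whole panel with one tile per member. The panel of $U^{\mathsf T}$ is stored in the same way. The tiles fill up during the epoch.

### 5.3 Computation routines

**Algorithm 1.** In each epoch, repeat steps 1–3 for each group of $\rho$ pivots, and then run step 4.

| Step | Action | Rounds |
|---|---|---|
| 1. Probe | Bring the group's columns and rows up to date | $O(h)$ |
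| 2. Eliminate | Compute the group's entries of $L$ and $U$ | $O(h)$ |
| 3. Append | Copy these entries to their homes and tiles | $O(h)$ |
| 4. Flush | Apply the epoch's updates to $\tilde A$ | $O(s^2)$ |

**Lemma 7.** *If pivots are supplied $\rho$ at a time, then for every pivot order Algorithm 1 takes $O(N^2/\sqrt{cP})$ rounds and $O(cN^2/P)$ words of memory per processor. It performs $O(N^3/P)$ arithmetic operations along the critical path.*

*Proof.* Moving the input to its homes takes $N^2/P$ rounds. We examine the four steps using (5) and Lemma 6.

**Step 1.** Assign each requested column $j$ to its own team. Each member requests $u_{kj}$ for the pending steps $k$ of its tile, which is at most $h$ words. Each home is the source of at most $\rho N/P$ of these words, so this is a multicast of load $h$.

Each member multiplies its tile by this vector and obtains at most $h$ partial sums. A reduction of load $h$ delivers the totals to the homes of the entries $(i,j)$. Each home adds a copy of $\tilde a_{ij}$ and sends the result to processor $i\bmod P$, which takes $\rho N/P$ rounds. Rows are handled symmetrically.

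**Step 2.** Multicast the $\rho\times\rho$ pivot block to all processors, with load $\rho^2$. Each processor factors the block. It then eliminates within its $N/P$ rows of the probed columns and its $N/P$ columns of the probed rows, without further communication.

**Step 3.** Each processor is the source of at most $2\rho N/P$ new entries, and the home of at most that many. The $\rho$ new steps are distinct modulo $b/h$, so each tile gains at most $h$ entries. This is a multicast of load $O(h)$.

**Step 4.** Arrange the processors in a $q\times q\times c$ grid. Processor $(x,y,z)$ requests the $s\times s$ blocks $(x,z)$ of the $L$ panel and $(z,y)$ of the $U$ panel. It multiplies them, and the products are reduced into $\tilde A$. Both operations have load $O(s^2)$, since $s^2=cN^2/P\ge N^2/P$.

In total,
$$W=O\!\Big(\frac N\rho\,h+\frac Nb\,s^2\Big)=O\!\Big(\frac{Ns}c\Big)=O\!\Big(\frac{N^2}{\sqrt{cP}}\Big).$$
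Home copies, tiles and buffers occupy $O(s^2)$ words. A processor performs $O(h^2)$ operations per group and $O(s^3)$ per flush. These sum to $O(Nh^2/\rho+Ns^3/b)=O(N^3/P)$. ∎

### 5.4 Pivoting

The rules below use only local comparisons. A tree finds a global maximum and broadcasts its position in $O(\log P)$ rounds.

**Partial pivoting.** The next $\rho$ columns are known, so we probe them first. We run ordinary partial pivoting on a copy of this $N\times\rho$ panel. Each of its steps finds a maximum and multicasts at most $\rho$ words, for $O(\rho^2+\rho\log P)=O(h)$ rounds in all. This supplies the group's pivots. The bounds of Lemma 7 thus hold for every $c\le P^{1/3}$.

**Diagonal pivoting.** Take $c\le P^{1/5}$, so that $\rho=1$. Processor $i\bmod P$ computes both $l_{it}$ and $u_{ti}$, so it can keep an up-to-date copy of diagonal entry $i$. Each pivot is then found in $O(\log P)=O(h)$ rounds, and the bounds of Lemma 7 hold.

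**Rook pivoting.** Again take $c\le P^{1/5}$. The usual search alternates between column maxima and row maxima. Each row or column that it inspects costs one probe, or $O(h)$ rounds. The bounds of Lemma 7 hold whenever the searches inspect $O(N)$ rows and columns in total.

**Complete pivoting.** Here we use the ordinary 2D algorithm on a $\sqrt P\times\sqrt P$ grid. Each step finds a maximum and multicasts the pivot row and column with load $O(N/\sqrt P)$. The total is $O(N^2/\sqrt P)$ rounds, with $O(N^2/P)$ words of memory.

## 6 Results

Both theorems use the standing assumptions of Section 2.1.

**Theorem 1.** *For classical comparison-based algorithms, the optimal worst-case number of rounds is:*

- *(a) $\Theta\big(N^3/(P\sqrt M)+N^2/P^{2/3}\big)$ for partial pivoting;*
- *(b) $\Theta\big(N^3/(P\sqrt M)+N^2/P^{3/5}\big)$ for diagonal pivoting of positive definite matrices;*
- *(c) $\Theta\big(N^2/P^{1/2}\big)$ for complete pivoting.*

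*The lower bound in (b) also holds for rook pivoting, even on matrices where each search inspects at most three rows and columns. It is attained on inputs whose searches inspect $O(N)$ rows and columns in total.*

*Proof.* The lower bounds follow from Lemmas 1, 2, 4 and 5. On $A_\pi$, a rook search inspects at most its starting column, row $\pi_t$ and column $\pi_t$.

For the upper bounds, use Section 5.4. Let $c$ be the largest power of four that is at most $PM/(C_0N^2)$ and at most the limit given there. ∎

**Theorem 2.** *If pivot rows and columns are announced $v$ at a time, the optimal worst-case number of rounds of a classical schedule is*
$$\Theta\!\left(\frac{N^3}{P\sqrt M}+\frac{N^2}{P^{3/5}v^{1/5}}+\frac{N^2}{P^{2/3}}\right).$$

*Proof.* Lemma 1 gives the first and third terms. Lemma 2 gives the second when $v\le P^{1/3}$, and otherwise the third term dominates it.

For the upper bound, let $c$ be the largest power of four not exceeding
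$$\min\{PM/(C_0N^2),\ (Pv^2)^{1/5},\ P^{1/3}\}.$$
Then $\rho=\max\{1,c^{5/2}/\sqrt P\}$ divides $v$, and Lemma 7 applies. ∎

The lower bounds are averages over fixed input distributions. They therefore also bound the expected cost of randomized algorithms in these models that never err.

**Blocking parameter $v$.** Let $c\le P^{1/3}$ and $M=C_0cN^2/P$. By Theorem 2, the 2.5D cost $O(N^2/\sqrt{cP})$ is attainable with announced pivots exactly when $v=\Omega(c^{5/2}/\sqrt P)$. At $c=P^{1/3}$, this is the condition $v\ge c$ that COnfLUX places on its block size, up to a constant. For smaller $c$ it is weaker.

**Note: volume and rounds.** *The second term of Theorem 2 disappears if one counts only the volume per processor. Keep an accumulator in each layer of a $q\times q\times c$ grid, and let the layers take the steps in turn. Each row and column of an $s\times s$ block is reduced once, and each processor relays $O(s)$ factor entries in each of $N/c$ steps. The volume is $O(s^2+Ns/c)=O(N^2/\sqrt{cP})$ for every $c\le P^{1/3}$, even when $v=1$. Lemma 2 shows that these transfers cannot all be overlapped in time.*

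## 7 Related Work

**Lower bounds.** Pebbling arguments go back to Hong and Kung [4]. The use of the Loomis–Whitney inequality is due to Irony, Toledo and Tiskin [5]. It was extended to factorizations in [6] and to memory-independent bounds in [7]. Solomonik et al. [9] derive tradeoffs between bandwidth and synchronization from the dependency paths of a fixed cDAG. These bounds, like those of [1, 2], do not depend on when the pivots become known.

The closest precursor of our question is Tang's critique of COnfLUX [3]. It observes that only some processors take part in each panel reduction, so the critical-path cost can exceed the volume per processor. That analysis concerns one algorithm, whereas Lemma 2 covers every causal family.

**Algorithms.** Bandwidth costs near $N^2/P^{2/3}$ are known for pairwise elimination [10], for LU with tournament pivoting [8, 11], and for Bruhat decomposition [18]. Theorem 1(a) is a baseline in this tradition. Tournaments have also been used for rank-revealing factorizations [12], at the price of changing the pivots. Theorem 2 quantifies the benefit of batching, but does not charge for selecting a batch.

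The ingredients of Algorithm 1 have precedents. Deferred updates with an up-to-date diagonal appear in blocked pivoted Cholesky [13]. Balancing periodic rebuilding against on-demand queries is standard for dynamic matrix inverses [14, 15]. Aggregated updates with replicated operands appear in a 2.5D eigensolver [16]. We add a layout that balances every probe for every pivot order, and the choice of parameters that meets the lower bound.

## 8 Conclusions

For classical comparison-based elimination, partial, diagonal and complete pivoting lead to the same cDAG up to relabeling and order of summation. Their optimal critical-path costs nevertheless scale with three different powers of $P$. The separation comes from what a schedule must compute before it learns the next pivot, and additional memory does not remove it.

Our results are asymptotic. We have not optimized constants or message counts, and we have not implemented Algorithm 1. We leave open the cost of rook pivoting with long searches, the cost of $2\times2$ pivots, and whether algorithms outside the classical model can find the same pivots in fewer rounds.
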